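# Can a Beta process learn the ceiling of a logistic relative risk? Inconsistency, cube-root bias and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the logistic relative risk model of De Blasi & Hjort, no hazard can exceed twice that of an individual with covariate zero. We ask what their Beta process posterior does when this ceiling is estimated through an intercept. We assume bounded covariates with a density, a non-zero slope vector and a finite follow-up window that every individual may survive. The enlarged model is then regular, with the Cox model on its boundary. We work with a class of proper priors for the coefficients that includes independent normal and $t$ priors. The posterior is consistent at every such truth if and only if the concentration function of the Beta process satisfies $c\ge1$. Otherwise it can collapse onto the Cox model even when that model is false. If $c\ge1$, $c\not\equiv1$ and the Cox model is true, the posterior is asymptotically normal with spread $n^{-1/2}$, but the slope vector has an explicit non-zero bias of order $n^{-1/3}$. Root-$n$ contraction at every truth holds if and only if $c\equiv1$ and the left tail of the intercept prior is no lighter than exponential.

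*Key words:* Bernstein–von Mises theorem, Beta processes, boundary parameters, hazard regression, non-local priors, posterior inconsistency

## 1. Introduction and summary

Let $(T_i,\delta_i,x_i)$, $i=1,\dots,n$, be right-censored survival data, with $\delta_i=1$ for an observed death and $x_i\in\mathbb R^p$. De Blasi & Hjort (2007), hereafter DH, argued that relative risks should often be bounded. They proposed hazard rates $\alpha(t)r(x_i^t\gamma)$, with $r(z)=e^z/(1+e^z)$. Because $r<1$, they could give the cumulative baseline hazard $A$ a Beta process prior (Hjort, 1990) and simply multiply its jumps by $r$. They derived the posterior and a Bernstein–von Mises theorem for $\gamma$.

Their model also fixes the position of the bound, at twice the hazard for $x=0$. Their cumulative damage argument gives no reason to prefer the number two. To let the data choose the bound, one adds an intercept:

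$$dA_i(t)=r(\gamma_0+x_i^t\gamma)\,dA(t),\qquad i=1,\dots,n. \tag{1}$$

With $\theta=e^{\gamma_0}$, the ceiling becomes $1+1/\theta$ times the hazard for $x=0$. The model of DH has $\theta=1$, and the Cox model is the limit $\theta\to0$. DH set (1) aside as overdetermined, which it is when $\gamma=0$ or when there is a single binary covariate. For continuous covariates and $\gamma\neq0$, however, it is identifiable and has non-singular information. Logistic-type relative risks with a free asymptote have also been fitted to data, by Jackson & Cox (2011).

*Can the Beta process posterior learn the ceiling?* Existing theory suggests that it can, whatever the concentration function $c(\cdot)$. This function is absent from the limits obtained by Kim & Lee (2004) without covariates, by Kim (2006) for the Cox model, and by DH. Kim & Lee (2001, 2004) did construct Lévy priors with inconsistent or slowly converging posteriors, but they did so by altering the Lévy density near zero. In their results the Beta process is always well behaved.

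We find that in model (1) the answer depends on $c$. Under conditions (A) and (B) below, there are three regimes.

* **If $c(t)<1$ somewhere**, there are truths with $\theta>0$ at which the posterior sends $\gamma_0$ to $-\infty$ like $-\log n$. An explicit variational criterion separates this collapse from the Bernstein–von Mises theorem. At every truth, collapse occurs for all sufficiently small constant $c$.
* **If $c\ge1$ and $c\not\equiv1$**, the Bernstein–von Mises theorem holds whenever the true $\theta$ is positive. When the Cox model is true, the posterior is displaced by order $n^{-1/3}$, and the credible intervals for at least one slope have coverage tending to zero.
* **If $c\equiv1$**, and the left tail of the prior for $\gamma_0$ is no lighter than exponential, the posterior contracts at rate $n^{-1/2}$ at every truth.

The mechanism is as follows. Absence of ties normally forces the posterior to use only tiny jumps of $A$. If $\theta$ is of order $1/n$, though, even a jump of order one kills only about one individual. The posterior can therefore select its preferred jump size by moving the intercept. Per unit of $\log s$, a Beta process supplies jumps of size $s$ at a rate proportional to $(1-s)^{c-1}$. It favours large jumps if $c<1$ and small jumps if $c>1$, and is indifferent only if $c=1$.

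That absence of ties can mislead a discrete prior goes back to Diaconis & Freedman (1986). Linero (2026) gives a recent example, in which a hyperprior lets the Dirichlet mass grow with $n$. Our proof of theorem 1(b) is a Laplace argument of the same kind. Here, however, the prior process is fixed, and it is an identifiable regression coefficient that escapes. The cube-root bias arises because integrating out $A$ produces a factor $\exp(-b/\theta)$. Johnson & Rossell (2010) introduced such factors deliberately, in their inverse moment priors.

Section 2 treats the model and its partial likelihood. Section 3 gives an expansion of the integrated likelihood that is uniform down to $\theta=0$, beyond the compact sets of coefficients covered by the expansions of Kim (2006) and DH. Section 4 contains the criterion for collapse, and section 5 deals with data from the Cox model. Section 6 shows that Hjort's product formulation has the same problems, with threshold $1/2$. Concluding remarks are in section 7, and three technical lemmas are proved in the appendix.

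## 2. The logistic model with an unknown ceiling

### 2.1. Parametrization and assumptions

Write $\eta=(\theta,\gamma)$ and

$$w(x,\eta)=\frac1{\theta+\exp(-x^t\gamma)},$$

so that $r(\gamma_0+x^t\gamma)=\theta w(x,\eta)$. The function $w$ is smooth at $\theta=0$, where it equals Cox's relative risk. By a *truth* we mean a distribution satisfying the following condition.

**(A)** The triples $(T_i^0,T_i^c,x_i)$ of lifetime, censoring time and covariate are i.i.d., with $T_i=\min(T_i^0,T_i^c)$. The two times are independent given $x$. We have $T^c\le\tau<\infty$, and $\Pr(T^c=\tau\mid x)$ is bounded away from zero. The covariate is bounded and has a Lebesgue density. The lifetime has hazard rate $\alpha_{\rm tr}(t)w(x,\eta_{\rm tr})$, where $\alpha_{\rm tr}$ is positive and continuous on $[0,\tau]$, $\theta_{\rm tr}\ge0$ and $\gamma_{\rm tr}\ne0$.

Under (A), both $\Pr(T=\tau\mid x)$ and $\Pr(\delta=1\mid x)$ are at least some $d>0$. The letters $C$ and $\nu$ denote large and small positive constants that may change from line to line. "Eventually" means with probability tending to one. Throughout, $H$ is a set $[0,M]\times\{|\gamma|\le M\}$ with $M>|\eta_{\rm tr}|$.

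### 2.2. Partial likelihood

Let $Y_j(t)=1\{T_j\ge t\}$ and

$$S_n(t,\eta)=n^{-1}\sum_jY_j(t)w(x_j,\eta),\qquad 
\ell_n(\eta)=\sum_i\delta_i\log\frac{w(x_i,\eta)}{S_n(T_i,\eta)}.$$

Put $S=ES_n$ and $F(t)=\Pr(T\le t,\delta=1)$, so that $dF=S(t,\eta_{\rm tr})\alpha_{\rm tr}(t)\,dt$. Let $Q_{t,\eta}$ be the covariate distribution reweighted by $\Pr(T\ge t\mid x)w(x,\eta)$. Then $Q_t=Q_{t,\eta_{\rm tr}}$ is the covariate distribution of an individual seen to die at $t$. Define

$$K(\eta)=\int {\rm KL}(Q_t\,\|\,Q_{t,\eta})\,dF(t),\qquad 
\Sigma=\int{\rm Var}_{Q_t}\{\nabla\log w(x,\eta_{\rm tr})\}\,dF(t),$$

and $U_n=n^{-1/2}\nabla\ell_n(\eta_{\rm tr})$.

**Lemma 1**
*Under (A), $K(\eta)>0$ for $\eta\ne\eta_{\rm tr}$, $\Sigma$ is positive definite, and $U_n\to_dN(0,\Sigma)$. Uniformly on $H$, $n^{-1}\{\ell_n(\eta)-\ell_n(\eta_{\rm tr})\}\to_p-K(\eta)$ and*

$$\ell_n(\eta)-\ell_n(\eta_{\rm tr})=\sqrt n\,U_n^t(\eta-\eta_{\rm tr})-\tfrac n2(\eta-\eta_{\rm tr})^t\Sigma(\eta-\eta_{\rm tr})+E_n(\eta), \tag{2}$$

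*where $|\nabla E_n(\eta)|\le O_p(\sqrt n)|\eta-\eta_{\rm tr}|+O_p(n)|\eta-\eta_{\rm tr}|^2$. Eventually,*

$$\ell_n(\eta)-\ell_n(\eta_{\rm tr})\le C|U_n|^2-\nu n|\eta-\eta_{\rm tr}|^2\quad\text{for all }\eta\in H. \tag{3}$$

*Proof.* If $K(\eta)=0$, then $\theta+e^{-x^t\gamma}$ is proportional to $\theta_{\rm tr}+e^{-x^t\gamma_{\rm tr}}$ on a set of positive Lebesgue measure, and hence everywhere by analyticity. Distinct exponentials are linearly independent and $\gamma_{\rm tr}\neq0$, so $\eta=\eta_{\rm tr}$.

Next, $\nabla\log w=w\cdot(-1,xe^{-x^t\gamma})$. A null vector $(y_0,y)$ of $\Sigma$ would therefore make $-y_0+y^tx\,e^{-x^t\gamma_{\rm tr}}$ a constant multiple of $\theta_{\rm tr}+e^{-x^t\gamma_{\rm tr}}$. The functions $1$, $e^{-x^t\gamma_{\rm tr}}$ and the coordinates of $xe^{-x^t\gamma_{\rm tr}}$ are linearly independent, so $(y_0,y)=0$.

The rest is standard; cf. Prentice & Self (1983). Products of $Y(t)$ with $w$ or its derivatives form bounded Donsker classes over $[0,\tau]\times H$. Hence $S_n$ and its first three derivatives converge uniformly at rate $n^{-1/2}$, and $S_n$ is eventually bounded away from zero. This gives the uniform limit $-K$. It also gives $-n^{-1}\nabla^2\ell_n(\eta_{\rm tr})=\Sigma+O_p(n^{-1/2})$ and third derivatives of order $n$, whence (2). The martingale central limit theorem applies to $U_n$. Finally, (3) follows from (2) near $\eta_{\rm tr}$ and from the uniform limit elsewhere. ∎

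## 3. The prior and the posterior distribution

### 3.1. The prior

**(B)** The components $A$, $\gamma_0$ and $\gamma$ are independent. The process $A$ is a Beta process with Lévy measure $c(t)s^{-1}(1-s)^{c(t)-1}\,ds\,dA_0(t)$, where $c$ and the density of $A_0$ are positive and continuous on $[0,\tau]$. The coefficients $\gamma_0$ and $\gamma$ have positive continuous probability densities $\pi_0$ and $\pi_1$. The density $\pi_0$ is continuously differentiable, $|(\log\pi_0)'(y)|\le C(1+|y|)$ for $y\le0$, and the following limit exists:

$$a=\lim_{y\to-\infty}(\log\pi_0)'(y)\in[0,\infty].$$

Thus $a=0$ for $t$ priors, $0<a<\infty$ for logistic priors, and $a=\infty$ for normal priors. The density of $\theta$ is $\varpi(\theta)=\pi_0(\log\theta)/\theta$, and

$$\varpi(\theta)\ge\exp(-C\log^2n)\quad\text{for }n^{-2}\le\theta\le1. \tag{4}$$

Conditions (A) and (B) are assumed from now on. Two constants will recur:

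$$\kappa=\int_0^\tau c\,dA_0,\qquad b=\int_0^\tau\{c(t)-1\}\alpha_{\rm tr}(t)\,dt.$$

### 3.2. The integrated likelihood

Let $r_i=\theta w(x_i,\eta)$. Almost surely there are no tied deaths. Theorem 2 of DH then says that the marginal posterior of the coefficients is proportional to their prior times $e^{-\rho_n}\prod_{\delta_i=1}k_i$, where

$$k_i=r_i\int_0^1\prod_{j\ne i}(1-r_js)^{Y_j(T_i)}(1-s)^{c(T_i)-1}\,ds,$$

$$\rho_n=\int_0^\tau\!\!\int_0^1\Big\{1-\prod_j(1-r_js)^{Y_j(t)}\Big\}s^{-1}(1-s)^{c(t)-1}\,ds\;c(t)\,dA_0(t).$$

We have summed their telescoping expression for $\rho_n$ and dropped factors free of $\eta$. The posterior $\Pi_n$ is therefore proportional to $e^{\Lambda_n(\eta)}\varpi(\theta)\pi_1(\gamma)$ on $\theta>0$, with

$$\Lambda_n(\eta)=-\rho_n+\sum_i\delta_i\log(nk_i)-\ell_n(\eta_{\rm tr}).$$

The difference between the integrated and the partial likelihood is governed by

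$$\phi_c(u)=u\int_0^1e^{-us}(1-s)^{c-1}\,ds,\qquad 
J_n(\eta)=\sum_i\delta_i\log\phi_{c(T_i)}\{n\theta S_n(T_i,\eta)\}.$$

The next three lemmas are proved in the appendix.

**Lemma 2**
*The following hold, the bounds being uniform for $c$ in compact subsets of $(0,\infty)$.*

*(i) $\phi_c(u)\asymp u/(1+u)$, and $e_c(u)=u\phi_c'(u)/\phi_c(u)$ is bounded.*

*(ii) $\log\phi_c(u)=-(c-1)/u+O(u^{-2})$ as $u\to\infty$.*

*(iii) If $c\ge1$, then $\phi_c$ is increasing and at most one.*

*(iv) If $c<1$, there is $u_c$ such that $\phi_c'>0$ on $(0,u_c)$ and $\phi_c'<0$ on $(u_c,\infty)$.*

**Lemma 3**
*For any $H$, eventually and uniformly over $\eta\in H$ with $\theta>0$,*

$$\Lambda_n(\eta)=\ell_n(\eta)-\ell_n(\eta_{\rm tr})+J_n(\eta)-\kappa\log(1+n\theta)+R_n(\eta)+O\Big(\frac1{1+n\theta}\Big), \tag{5}$$

*where $R_n$ and its gradient are bounded by $C$ on $H$.*

**Lemma 4**
*If $M$ is large enough, then eventually $\Lambda_n(\eta)\le-\nu n$ for all $\eta\notin H$ with $\theta>0$.*

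We fix such an $H$. By lemma 2(ii), for $\eta\in H$ with $n\theta\ge1$,

$$J_n(\eta)=-\frac{b_n(\eta)}\theta+O\Big(\frac1{n\theta^2}\Big),\qquad 
b_n(\eta)=n^{-1}\sum_i\delta_i\frac{c(T_i)-1}{S_n(T_i,\eta)}. \tag{6}$$

The function $b_n$ and its gradient are eventually bounded, and $b_n(\eta_{\rm tr})=b+O_p(n^{-1/2})$.

## 4. Bayesian asymptotics: normality or collapse

For $\lambda>0$ and $\gamma\in\mathbb R^p$, let

$$D(\lambda,\gamma)=\int\log\phi_{c(t)}\{\lambda S(t,0,\gamma)\}\,dF(t)-K(0,\gamma),\qquad \Delta=\sup_{\lambda,\gamma}D(\lambda,\gamma).$$

The first term is what the posterior gains by moving to $\theta=\lambda/n$. The second is what it loses by fitting a Cox model. For two random distributions, we write $\approx$ when their total variation distance tends to zero in probability.

**Theorem 1**
*Assume (A) and (B).*

*(a) If $\Delta<0$, then $\theta_{\rm tr}>0$ and the Bernstein–von Mises theorem holds:*

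$$\sqrt n(\eta-\eta_{\rm tr})\mid{\rm data}\ \approx\ N(\Sigma^{-1}U_n,\Sigma^{-1}).$$

*(b) If $\Delta>0$, the maximizers of $D$ form a non-empty compact set $\mathcal M\subset(0,\infty)\times\mathbb R^p$. For every open $O\supset\mathcal M$,*

$$\Pi_n\{(n\theta,\gamma)\in O\}\to_p1.$$

*In particular, the posterior is inconsistent if $\theta_{\rm tr}>0$.*

*Proof.* Split $H$ into three zones, with $\lambda_0$ small and $\lambda_1$ large. Lemmas 1–3 give, uniformly in each zone,

$$
\begin{aligned}
n^{-1}\Lambda_n(\eta)&\le\tfrac d2\log(C\lambda_0)+o_p(1), &&n\theta<\lambda_0,\\
n^{-1}\Lambda_n(\eta)&=D(n\theta,\gamma)+o_p(1), &&\lambda_0\le n\theta\le\lambda_1,\\
n^{-1}\Lambda_n(\eta)&\le-K(\eta)+C/\lambda_1+o_p(1), &&n\theta>\lambda_1.
\end{aligned}\tag{7}
$$

The first line uses $\phi_c(u)\le Cu$, and the third uses (6). For the second, boundedness of $e_c$ lets us replace $S_n(t,\eta)$ by $S(t,0,\gamma)$ in $n^{-1}J_n$. The uniform law of large numbers then applies over the compact set of $(\lambda,\gamma)$.

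The second line holds for arbitrarily large $H$. Comparing it with lemma 4 gives

$$D(\lambda,\gamma)\le-\nu\quad\text{for all }\lambda>0\text{ and }|\gamma|>M. \tag{8}$$

Moreover, uniformly in $|\gamma|\le M$, $D$ tends to $-\infty$ as $\lambda\to0$ and to $-K(0,\gamma)$ as $\lambda\to\infty$.

(a) We have $\Delta\ge-K(0,\gamma_{\rm tr})$, so $\theta_{\rm tr}>0$. Hence $K$ is bounded away from zero on $H\cap\{\theta\le\theta_{\rm tr}/2\}$. By (7) and lemma 4, eventually $\Lambda_n\le-\nu n$ outside $H'=H\cap\{\theta\ge\theta_{\rm tr}/2\}$.

On $H'$, (5) and (6) show that $\Lambda_n+\kappa\log n$ equals $\ell_n(\eta)-\ell_n(\eta_{\rm tr})$ plus a uniformly bounded and uniformly Lipschitz function, plus $O(1/n)$. In the variable $\sqrt n(\eta-\eta_{\rm tr})$, (2) gives the stated Gaussian shape uniformly on compact sets, and (3) gives a Gaussian envelope. The posterior restricted to $H'$ therefore has the stated approximation. The prior integral of $e^{\Lambda_n}$ over $H'$ is of order $n^{-\kappa-(p+1)/2}$, so the complement is negligible.

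(b) Continuity of $D$, (8) and the two limits in $\lambda$ show that $\mathcal M$ is non-empty and compact. Choose $\lambda_0$ so that the first bound in (7) is negative, and $\lambda_1$ so that $C/\lambda_1<\Delta/2$. Then for some $\epsilon>0$, eventually $\Lambda_n\le n(\Delta-2\epsilon)$ wherever $(n\theta,\gamma)\notin O$. When $(n\theta,\gamma)$ is in a small ball around a maximizer, eventually $\Lambda_n\ge n(\Delta-\epsilon)$. By (4) that ball has prior probability $e^{-o(n)}$, and the claim follows. ∎

Lemma 2(ii) also shows that, as $\lambda\to\infty$,

$$D(\lambda,\gamma_{\rm tr})=-b/\lambda+O(\lambda^{-2})\quad\text{if }\theta_{\rm tr}=0. \tag{9}$$

**Theorem 2**
*Assume (A) and (B).*

*(a) If $c\ge1$ on $[0,\tau]$, then $\Delta<0$ at every truth with $\theta_{\rm tr}>0$.*

*(b) If $c(t)<1$ for some $t\in[0,\tau]$, then $\Delta>0$ at some truth with $\theta_{\rm tr}>0$.*

*(c) For each truth with $\theta_{\rm tr}>0$ there is $c^*\in(0,1)$ such that $\Delta>0$ for constant $c<c^*$, and $\Delta<0$ for constant $c>c^*$.*

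*Proof.* Letting $\lambda\to\infty$ in (8) gives $K(0,\gamma)\ge\nu$ for $|\gamma|>M$. Thus $K_*=\inf_\gamma K(0,\gamma)$ is positive when $\theta_{\rm tr}>0$. Part (a) now follows from lemma 2(iii).

For (b), choose $\alpha_{\rm tr}$ with most of its mass where $c<1$, so that $b<0$. At $\theta_{\rm tr}=0$, (9) gives a $\lambda$ with $D(\lambda,\gamma_{\rm tr})>0$. With the other ingredients of the truth held fixed, this quantity is continuous in $\theta_{\rm tr}$. It therefore stays positive for small $\theta_{\rm tr}>0$.

For (c), note that for $c<1$,

$$\frac{ue^{-u}}c\le\phi_c(u)\le1+e^{-1}\int_0^1\frac{(1-s)^{c-1}-1}s\,ds.$$

The upper bound, also used in the appendix of DH, comes from $ue^{-us}\le e^{-1}/s$. Hence $\Delta\to\infty$ as $c\to0$, and $\limsup\Delta\le-K_*$ as $c\uparrow1$. If $\Delta\ge0$ at some $c$, the supremum is attained, by (8) and the two limits in $\lambda$. Since $\phi_c$ is strictly decreasing in $c$, we then have $\Delta>0$ at every smaller $c$. Take $c^*=\sup\{c:\Delta\ge0\}$. ∎

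*Example.* Suppose the model of DH is true, so that $\theta_{\rm tr}=1$, with $|x^t\gamma_{\rm tr}|\le1$ and $\Pr(T=\tau)\ge1/2$. The covariates may be centred. Then every Beta process with $c\le1/2$ gives an inconsistent posterior in model (1).

To see this, note that $4S(t,0,0)\in[2,4]$. The series $\phi_c(u)=ue^{-u}\sum_ju^j/\{j!(j+c)\}$ gives $\phi_{1/2}(2)>1.27$ and $\phi_{1/2}(4)>1.2$. By lemma 2(iv), $\phi_{1/2}>1.2$ on $[2,4]$. Next, $Q_t$ is an exponential tilt of $Q_{t,(0,0)}$ by a function whose range has length at most one. Its variance under each partial tilt $y\in[0,1]$ is at most $1/4$, so the divergence is at most $\int_0^1(y/4)\,dy=1/8$. Therefore

$$\Delta\ge D(4,0)\ge F(\tau)(\log1.2-1/8)>0.$$

## 5. Bayesian asymptotics when the Cox model is true

Now let $\theta_{\rm tr}=0$ and write $z=x^t\gamma_{\rm tr}$.

### 5.1. Small concentration: the wrong Cox model

Collapse onto the Cox model might seem harmless in this case, but it can destroy consistency of the slopes.

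**Theorem 3**
*Assume (A) and (B), with $\theta_{\rm tr}=0$, constant $c<1$ and censoring independent of the covariates. Then some fixed neighbourhood of $\gamma_{\rm tr}$ has posterior probability tending to zero in probability.*

*Proof.* By (9), $\Delta>0$. In view of theorem 1(b), it suffices to show that no point $(\lambda,\gamma_{\rm tr})$ is stationary for $D$. Put $u(t)=\lambda S(t,\eta_{\rm tr})$ and $\bar z(t)=E_{Q_t}z$. Since $K(0,\cdot)$ has zero gradient at $\gamma_{\rm tr}$, stationarity would imply

$$\int e_c\{u(t)\}\,dF(t)=0,\qquad\int e_c\{u(t)\}\bar z(t)\,dF(t)=0. \tag{10}$$

The function $u$ is strictly decreasing. By lemma 2(iv), there is $t_0\in[0,\tau]$ such that $e_c\{u(t)\}$ is negative before $t_0$ and positive after it.

The weight defining $Q_t$ is proportional to $\exp\{z-e^z\int_0^t\alpha_{\rm tr}\}$. Hence $\bar z'(t)=-\alpha_{\rm tr}(t){\rm Cov}_{Q_t}(z,e^z)<0$. It follows that $\int e_c\{u(t)\}\{\bar z(t)-\bar z(t_0)\}\,dF(t)<0$, contradicting (10). ∎

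### 5.2. Large concentration: cube-root bias

Partition $\Sigma$ and $U_n$, with index 0 for $\theta$ and index 1 for $\gamma$. Define

$$v=-\Sigma_{11}^{-1}\Sigma_{10},\qquad I=\Sigma_{00}-\Sigma_{01}\Sigma_{11}^{-1}\Sigma_{10},\qquad Z_n=U_{n0}+v^tU_{n1}.$$

Here $I>0$ is the efficient information for $\theta$. With $\xi=\gamma-\gamma_{\rm tr}-v\theta$, expansion (2) becomes

$$\ell_n(\eta)-\ell_n(\eta_{\rm tr})=\sqrt n(Z_n\theta+U_{n1}^t\xi)-\tfrac n2(I\theta^2+\xi^t\Sigma_{11}\xi)+E_n(\eta). \tag{11}$$

The vector $v$ is never zero. Indeed, $\nabla\log w=(-e^z,x)$ at $\eta_{\rm tr}$, so

$$\gamma_{\rm tr}^t\Sigma_{11}v=\int{\rm Cov}_{Q_t}(z,e^z)\,dF(t)>0. \tag{12}$$

Write $\mathcal N_n=N(\Sigma_{11}^{-1}U_{n1},\Sigma_{11}^{-1})$. This is the usual Bernstein–von Mises limit for $\sqrt n(\gamma-\gamma_{\rm tr})$ within the Cox model.

**Theorem 4**
*Assume (A) and (B), with $\theta_{\rm tr}=0$, $c\ge1$ and $c\not\equiv1$. Then $b>0$ and, with $\theta_n=\{b/(nI)\}^{1/3}$,*

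$$\sqrt n(\theta-\theta_n,\xi)\mid{\rm data}\ \approx\ N\Big(\frac{Z_n}{3I},\frac1{3I}\Big)\otimes\mathcal N_n.$$

*Thus the posterior of $\gamma$ lies within $O_p(n^{-1/2})$ of $\gamma_{\rm tr}+v\theta_n$. For every coordinate with $v_j\ne0$, equal-tailed credible intervals of any fixed level have coverage tending to zero.*

For $p=1$, (12) shows that the bias always exaggerates the slope.

*Proof.* We first localize on the scale $(\theta,\xi)=n^{-1/3}(y,\zeta)$. Fix a large $L$. On $|(y,\zeta)|\le L$, $y\ge1/L$, equations (5), (6) and (11) give, uniformly,

$$n^{-1/3}\Lambda_n=-\{\tfrac12Iy^2+b/y+\tfrac12\zeta^t\Sigma_{11}\zeta\}+o_p(1).$$

The limit has a unique maximum, at $y=(b/I)^{1/3}$ and $\zeta=0$.

On the part of $H$ with $|(y,\zeta)|>L$, (3) and $J_n\le0$ give $n^{-1/3}\Lambda_n\le-\nu L^2+o_p(1)$. On $|(y,\zeta)|\le L$, $y<1/L$, monotonicity of $\phi_c$ gives

$$\Lambda_n\le O_p(1)+\sum_i\delta_i\log\phi_{c(T_i)}\{n^{2/3}S_n(T_i,\eta)/L\}=-n^{1/3}\{Lb+o_p(1)\}.$$

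For large $L$, both bounds are below the maximum. Lemma 4 covers the complement of $H$. By (4), every fixed neighbourhood of the maximizer has prior probability at least $e^{-C\log^2n}$. Consequently $\Pi_n(W_n)\to_p1$, where

$$W_n=\{|\theta-\theta_n|\le\theta_n/2,\ |\xi|\le\theta_n\}.$$

On $W_n$, the log posterior density is, up to a constant and a uniform $o_p(1)$,

$$\sqrt n(Z_n\theta+U_{n1}^t\xi)-\tfrac n2(I\theta^2+\xi^t\Sigma_{11}\xi)-b/\theta+\tilde E_n,$$

where

$$\tilde E_n=E_n-(b_n-b)/\theta-\kappa\log(1+n\theta)+R_n+\log\varpi(\theta).$$

We have $b_n-b=O_p(n^{-1/3})$ on $W_n$. By lemma 1 and (B), each term of $\tilde E_n$ therefore has gradient $O_p(n^{1/3}\log n)=o_p(\sqrt n)$ there.

Put $(h,g)=\sqrt n(\theta-\theta_n,\xi)$. Since $b=nI\theta_n^3$, we have the identity

$$\tfrac n2I\theta^2+b/\theta=\tfrac32nI\theta_n^2+\tfrac12Ih^2(1+2\theta_n/\theta).$$

So, up to a constant, the log density on $W_n$ is

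$$Z_nh-\tfrac12Ih^2(1+2\theta_n/\theta)+U_{n1}^tg-\tfrac12g^t\Sigma_{11}g+o_p(1)(1+|h|+|g|).$$

The factor $1+2\theta_n/\theta$ exceeds one, which gives a Gaussian envelope. It tends to three uniformly for bounded $h$, which gives the stated limit. The claims about $\gamma=\gamma_{\rm tr}+v\theta+\xi$ follow because $\sqrt n\,\theta_n\to\infty$. ∎

### 5.3. Concentration one

**Theorem 5**
*Assume (A) and (B), with $\theta_{\rm tr}=0$ and $c\equiv1$, so that $\kappa=A_0(\tau)$. The posterior is consistent. Under it, $h=\sqrt n\,\theta$ and $g=\sqrt n\,\xi$ are asymptotically independent, and $g\mid{\rm data}\approx\mathcal N_n$.*

*(a) If $a\le\kappa$, then $h\to0$ in posterior probability, and $\sqrt n(\gamma-\gamma_{\rm tr})\mid{\rm data}\approx\mathcal N_n$.*

*(b) If $\kappa<a<\infty$, the posterior of $h$ is approximated in total variation by the density proportional to $h^{a-\kappa-1}\exp(Z_nh-\frac12Ih^2)$ on $h>0$.*

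*(c) If $a=\infty$, then $h\to\infty$ in posterior probability.*

In case (a), inference for the slopes is asymptotically the same as if the Cox model were known to hold. The limit in (b) has the form found by Bochkina & Green (2014) at the boundary of parametric models. Here the Beta process lowers the exponent by $A_0(\tau)$.

*Proof.* Now $\phi_1(u)=1-e^{-u}$. On $1\le h\le2$, $|g|\le1$, we have $\Lambda_n\ge-O_p(\log n)$. By (4), any set on which $\Lambda_n\le-\frac12\log^3n$ is therefore negligible. By (3), $J_n\le0$ and lemma 4, we may restrict attention to

$$V_n=\{h\le\log^2n,\ |g|\le\log^2n\}.$$

This proves consistency.

Let $f(u)=-\log(1-e^{-u})$ and $B_n(\theta)=\sum_i\delta_if\{n\theta S_n(T_i,\eta_{\rm tr})\}$. We claim that on $V_n$,

$$|J_n(\eta)+B_n(\theta)|\le Cn^{-1/2}(\log n)^3\{1+B_n(\theta)\}. \tag{13}$$

Indeed, $S_n(t,\eta)/S_n(t,\eta_{\rm tr})=1+O(n^{-1/2}\log^2n)$, and $|uf'(u)|\le(1+u)f(u)$. Terms with argument at most $3\log n$ thus change by a factor $1+O(n^{-1/2}\log^3n)$. For large $n$, every other term is at most $n^{-2}$ in both sums. This proves (13).

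By (13), the part of $V_n$ with $B_n(\theta)>\log^3n$ is negligible too. On the remainder, $J_n=-B_n+o(1)$ and $E_n=o_p(1)$. Also $n\theta\to\infty$ uniformly there, because eventually $B_n(\theta)\ge\frac12dn\,e^{-Cn\theta}$. By (5) and (11), the restricted posterior density is proportional, up to a uniform factor $1+o_p(1)$, to

$$m_n(h)\,\beta_n(h)\,e^{Z_nh-Ih^2/2}\times e^{U_{n1}^tg-g^t\Sigma_{11}g/2}\quad\text{on }V_n,$$

where

$$m_n(h)=h^{-\kappa}\frac{\varpi(h/\sqrt n)}{\varpi(1/\sqrt n)},\qquad \beta_n=e^{-B_n}1\{B_n\le\log^3n\}.$$

This gives the independence and the limit for $g$.

We have $0\le\beta_n\le1$, and $\beta_n\to_p1$ uniformly on $h\ge\epsilon$ for each $\epsilon>0$. Further, $m_n(1)=1$, and by (B),

$$\frac{d\log m_n}{d\log h}\to a-\kappa-1\quad\text{uniformly on }(0,\log^2n].$$

For finite $a$, this implies that $m_n(h)\to h^{a-\kappa-1}$ locally uniformly. It also implies $m_n(h)\le h^{a-\kappa-1}\max(h^\epsilon,h^{-\epsilon})$ for each $\epsilon>0$ and all large $n$.

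If $\kappa<a<\infty$, dominated convergence gives (b). If $a\le\kappa$, the unnormalized mass of $\{h\ge\epsilon\}$ is $O_p(1)$. That of $\{h<\epsilon\}$ tends to infinity, since $h^{a-\kappa-1}$ is not integrable at zero. Hence $h\to0$. Now (a) follows from $\sqrt n(\gamma-\gamma_{\rm tr})=g+vh$ and the continuity of normal shifts in total variation.

If $a=\infty$, then for each $N$ the function $m_n(h)/h^N$ is increasing for large $n$. The posterior mass of $(0,L]$ is then at most $2^{-N}O_p(1)$ times that of $[2L,2L+1]$, where the $O_p(1)$ term does not depend on $N$. This gives (c). ∎

Theorems 1, 2, 4 and 5 together answer our question.

**Corollary 1**
*Consider model (1) with a prior satisfying (B). The posterior of $(\theta,\gamma)$ is consistent at every truth satisfying (A) if and only if $c\ge1$ on $[0,\tau]$. It contracts at rate $n^{-1/2}$ at every such truth if and only if $c\equiv1$ and $a<\infty$.*

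*Remark 1.* A Dirichlet process corresponds to $c(t)=k\exp\{-A_0(t)\}$ (Hjort, 1990), which is not constant. Hence no Dirichlet prior covered by (B) gives root-$n$ contraction at every truth. The choice $c(t)=10\exp(-0.0475t)$ in the melanoma illustration of DH exceeds one throughout follow-up, so with an intercept it falls in the regime of theorem 4.

## 6. The product formulation

One might suspect that these effects come from multiplying the jumps by $r_i$. The other formulation mentioned by DH, and the one used by Hjort (1990) and Kim (2006), is

$$1-dA_i(t)=\{1-dA(t)\}^{r_i}. \tag{14}$$

It moves the threshold but does not remove it. Let $\psi$ be the digamma function.

**Theorem 6**
*Assume (A) and (B), and replace (1) by (14), with the same $r_i$. Redefine*

$$\phi_c(u)=u\psi'(u+c),\qquad b=\int_0^\tau\{c(t)-\tfrac12\}\alpha_{\rm tr}(t)\,dt.$$

*Then theorems 1, 2(a), 2(b) and 4 hold with the threshold $1$ replaced by $1/2$. The posterior is consistent at every truth if and only if $c\ge1/2$ on $[0,\tau]$.*

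*Proof.* Put $u(t)=n\theta S_n(t,\eta)$. The integrated likelihood (Hjort, 1990; Kim, 2006, theorem 2.1) is again proportional to $e^{-\rho_n}\prod_{\delta_i=1} k_i$, now with

$$k_i=\psi\{u(T_i)+c(T_i)\}-\psi\{u(T_i)-r_i+c(T_i)\},\qquad 
\rho_n=\int_0^\tau\{\psi(u+c)-\psi(c)\}c\,dA_0.$$

The proofs of the cited theorems use only lemma 1, lemma 2(i)–(iii), and lemmas 3 and 4. We check those that depend on the prior.

We have $|\psi^{(j)}(u+c)|\asymp(1+u)^{-j}$ for $j=1,2,3$, and $\psi'(y)=y^{-1}+\frac12y^{-2}+O(y^{-3})$. These give lemma 2(i), and lemma 2(ii) with $c-\frac12$ in place of $c-1$. Moreover,

$$\phi_c(u)=\int_0^\infty e^{-y}G(y/u)\,dy,\qquad G(s)=e^{-(c-1/2)s}\frac{s/2}{\sinh(s/2)}.$$

For $c\ge\frac12$, $G$ decreases from one, which gives lemma 2(iii).

Taylor's formula, with $u=u(T_i)$, $c=c(T_i)$ and $r_i/u\le C/n$, gives

$$\log k_i=\log\{r_i\phi_c(u)/u\}+\frac{r_i}{2u}+O\Big(\frac1{n(1+u)}\Big).$$

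Also $\psi(u+c)-\psi(c)=\int_0^u\phi_c(y)y^{-1}dy$. These replace (16) and (17) in the proof of lemma 3. Since $\psi'$ decreases, the bound (18) holds, and that bound and $\rho_n\ge0$ are all that lemma 4 requires.

It remains to prove consistency when $c\equiv\frac12$ and $\theta_{\rm tr}=0$. Then $J_n\le0$ everywhere, and $J_n=O(1)$ for $\theta\asymp n^{-1/2}$. The first paragraph of the proof of theorem 5 applies. ∎

## 7. Concluding remarks

*What repairs the posterior.* Suppose the prior is truncated to $\theta\ge\theta_0$, with $0<\theta_0<\theta_{\rm tr}$. The proof of theorem 1(a) then gives the Bernstein–von Mises theorem for every $c$. The same holds for $\gamma$ when $\theta$ is fixed at its true positive value, in agreement with DH. By contrast, adding a prior atom at the true parameter does not help when $\theta_{\rm tr}>0$ and $\Delta>0$. Its contribution is $e^{O_p(\log n)}$, against $e^{n\Delta+o_p(n)}$ for the collapsed mode.

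*Other Lévy priors.* Suppose the Lévy density behaves like $s^{-1}(1-s^\beta)$ near zero. Balancing $n^{1-\beta}\theta^{-\beta}$ against $n\theta^2$ suggests a bias of order $n^{-\beta/(2+\beta)}$ at the Cox model. This exceeds $n^{-1/2}$ for all $\beta<2$, whereas $\beta>1/2$ suffices in Kim (2006). The calculation is heuristic, and we have proved it only in the cases with $\beta=1$ covered by theorems 4 and 6.

*Scope.* Our limits are pointwise in the truth. In particular, theorem 5(a) should not be expected to hold uniformly over true values of $\theta$ of order $n^{-1/2}$. We have not treated $\Delta=0$ with $\theta_{\rm tr}>0$, the singular case $\gamma_{\rm tr}=0$, discrete covariates or improper priors.

## Appendix: proof of lemmas 2–4

### Proof of lemma 2

Let $\mu_j(u)=\int_0^1s^je^{-us}(1-s)^{c-1}ds$. The part of the integral with $s>1/2$ is $O(e^{-u/2})$. On $s\le1/2$ we have $(1-s)^{c-1}=1-(c-1)s+O(s^2)$. Hence, as $u\to\infty$,

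$$\mu_j(u)=\frac{j!}{u^{j+1}}\Big\{1-\frac{(j+1)(c-1)}u+O(u^{-2})\Big\}. \tag{15}$$

By continuity and positivity, $\mu_j(u)\asymp(1+u)^{-j-1}$ for all $u\ge0$. Since $\phi_c=u\mu_0$ and $e_c=1-u\mu_1/\mu_0$, parts (i) and (ii) follow. Part (iii) follows from $\phi_c(u)=\int_0^ue^{-y}(1-y/u)^{c-1}dy$.

For (iv), write $\phi_c(u)=e^{-u}u^{1-c}\int_0^ue^yy^{c-1}dy$. Then

$$\phi_c'=1-\phi_c+(1-c)\phi_c/u.$$

At any critical point, $\phi_c''=-(1-c)\phi_c/u^2<0$, so there is at most one. There is one, because $\phi_c$ starts at zero and approaches one from above, by (ii). ∎

### Proof of lemma 3

Eventually at least $dn/2$ individuals have $T_i=\tau$, and we work on that event. On $H$ we have $r_j\le C\theta$, the $r_j$ are bounded away from one, and $u(t)=\sum_jY_j(t)r_j=n\theta S_n(t,\eta)\asymp n\theta$. In particular, $\theta/u(t)\le C/n$.

Fix a death $i$, and write $u=u(T_i)$, $c=c(T_i)$ and $\tilde u=\sum_jY_j(T_i)r_j^2\le C\theta u$. Let $E_u$ denote expectation for $s$ with density proportional to $e^{-us}(1-s)^{c-1}$ on $(0,1)$. Then

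$$k_i=\frac{r_i}u\,\phi_c(u)\,E_ue^{\omega(s)},\qquad 
\omega(s)=r_is+\sum_{j\ne i}Y_j(T_i)\{r_js+\log(1-r_js)\}.$$

Here $\omega\le1$, $|\omega|\le C\theta(s+us^2)$, and

$$\omega(s)=r_is-\tfrac12\tilde us^2+O(\theta^2s^2+\theta^2us^3).$$

Since $E_us^j\asymp(1+u)^{-j}$, both $E_u\omega^2$ and the mean of the last remainder are $O(n^{-2})$. Therefore

$$\log E_ue^\omega=r_iE_us-\tfrac12\tilde uE_us^2+O(n^{-2}).$$

By (15), $E_us^j=j!\,u^{-j}+O\{u^{-j}(1+u)^{-1}\}$ for all $u>0$. Thus

$$\log k_i=\log\{r_i\phi_c(u)/u\}+\frac{r_i}u-\frac{\tilde u}{u^2}+O\Big(\frac1{n(1+u)}\Big). \tag{16}$$

For $\rho_n$, write $u=u(t)$ and note that

$$0\le e^{-us}-\prod_j(1-r_js)^{Y_j(t)}\le C\theta us^2e^{-us}.$$

Replacing the product by $e^{-us}$ therefore changes the inner integral by at most $C\theta u\mu_1(u)\le C/n$. Hence

$$\rho_n=\int_0^\tau\chi_{c(t)}\{u(t)\}\,c(t)\,dA_0(t)+O(1/n),\qquad\chi_c(u)=\int_0^u\frac{\phi_c(y)}y\,dy. \tag{17}$$

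By lemma 2, $\chi_c(u)=\log u+\chi^*(c)+O(1/u)$ as $u\to\infty$, with $\chi^*$ bounded. Also $\chi_c$ is bounded on bounded sets. So, over the whole range of $\theta$,

$$\chi_{c(t)}\{u(t)\}=\log(1+n\theta)+\log S_n(t,\eta)+\chi^*\{c(t)\}+O\{(1+n\theta)^{-1}\}.$$

Sum (16) over the deaths and use $nr_i/u=w(x_i,\eta)/S_n(T_i,\eta)$. This gives (5), with

$$R_n(\eta)=\frac1n\sum_i\delta_i\Big\{\frac{w(x_i,\eta)}{S_n(T_i,\eta)}-\frac{\tilde S_n(T_i,\eta)}{S_n(T_i,\eta)^2}\Big\}-\int_0^\tau\{\log S_n+\chi^*(c)\}c\,dA_0,$$

where $\tilde S_n=n^{-1}\sum_jY_jw(x_j,\eta)^2$. This function and its gradient are bounded on $H$. ∎

### Proof of lemma 4

Concavity of the log partial likelihood is not available here, so we use a counting argument. Call individual $j$ a survivor if $T_j=\tau$. Half-spaces form a Vapnik–Chervonenkis class. Eventually, therefore, the numbers of individuals, of survivors and of deaths in every half-space of covariates are within $n^{2/3}$ of their expectations.

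Put $z_j=\gamma_0+x_j^t\gamma$ and $u_i^+=u(T_i)-r_i$. From $1-y\le e^{-y}$ and lemma 2(i), for every $\eta$,

$$k_i\le r_i\,\phi_{c(T_i)}(u_i^+)/u_i^+\le Cr_i/(1+u_i^+). \tag{18}$$

*A preliminary bound.* Let $\gamma\neq0$ and $N_i=\#\{j:z_j\ge z_i\}$. At least $d(N_i-n^{2/3})-n^{2/3}$ survivors have $z_j\ge z_i$. If $N_i\ge4n^{2/3}/d$, this number is at least $dN_i/2$, and we put $M_i=Cn/N_i$. Otherwise we put $M_i=Cn$. For $C$ large enough, all $M_i\ge1$, and (18) gives $nk_i\le M_i$ for every death. The $m$th smallest of the $N_i$ is at least $m$, so

$$\prod_{i=1}^nM_i\le C^n\,n^{4n^{2/3}/d}\,\frac{n^n}{n!}\le e^{Cn}. \tag{19}$$

We now choose a small $\epsilon<1/4$, then a large $L$, and then $M_1$. The constants $C$ below do not depend on these choices. Since $x$ is bounded and has a density, thin slabs have uniformly small probability. We can therefore choose $M_1$ so that, whenever $|\gamma|>M_1$, the variable $\gamma_0+x^t\gamma$ gives probability at most $\epsilon$ to every interval of length $2L$. For such $\gamma$, let $q$ be an $\epsilon$-quantile of this variable.

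*Case 1: $q\le-L$.* The half-space $\gamma_0+x^t\gamma>q+L$ has probability at least $1/2$. Hence at least $dn/4$ survivors have $r_j\ge r(q+L)\ge e^{q+L}/2$. At least $d\epsilon n/2$ deaths have $r_i\le e^q$, and for these (18) gives $nk_i\le Ce^{-L}$. Use (19) for the other deaths, together with $\rho_n\ge0$ and $\ell_n(\eta_{\rm tr})\ge-Cn$. For $L$ large enough,

$$\Lambda_n(\eta)\le Cn-\tfrac12d\epsilon n(L-\log C)\le-n.$$

*Case 2: $q>-L$.* Then $\Pr(\gamma_0+x^t\gamma\le L)\le2\epsilon$. This inequality also holds when $|\gamma|\le M_1$ and $\theta$ exceeds a sufficiently large $M_2$, and we include those parameters here.

Take $L$ so large that $r(L)\ge1-\epsilon$. All but $3\epsilon n$ individuals then have $r_j\ge1-\epsilon$. With $Y_\cdot=\sum_jY_j\ge dn/2$, we get $u_i^+\ge(1-C\epsilon)Y_\cdot(T_i)$. By (18), lemma 2(ii) and $r_i\le1$, for large $n$,

$$nk_i\le(1+C\epsilon)\,n/Y_\cdot(T_i).$$

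Since $\ell_n(0,0)=\sum_i\delta_i\log\{n/Y_\cdot(T_i)\}$, it follows that

$$\Lambda_n(\eta)\le\ell_n(0,0)-\ell_n(\eta_{\rm tr})+C\epsilon n=-n\{K(0,0)-C\epsilon+o_p(1)\}.$$

By lemma 1, $K(0,0)>0$, because $\gamma_{\rm tr}\ne0$. Choosing $\epsilon$ with $C\epsilon<K(0,0)/2$, and taking $M\ge\max(M_1,M_2)$, completes the proof. ∎
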